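# The number and the size of Ornstein–Uhlenbeck decompositions of multivariate CARMA processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary irreducible $d$-dimensional MCARMA$(p,q)$ process with distinct latent roots is a sum of $p$ complex-valued $d$-dimensional Ornstein–Uhlenbeck processes. For $p\ge2$ we show that there are at least $(p!)^{d-1}$ such decompositions, with equality exactly when the autoregressive coefficients are simultaneously triangularizable. Nevertheless, all of them can have drift matrices whose norms are exponentially large in $d$, even if the latent roots and the eigenvector condition number of the companion matrix are bounded independently of $d$. Under the same bounds, one additional summand always permits drift matrices whose norms are bounded independently of $d$. We also determine the transition between the two cases. Suppose that $p$ is fixed, the latent roots lie in the unit disc, and the condition number is at most a sufficiently large $\kappa$. If the additional summand is confined to $s$ dimensions and $d\ge 12s+6$, then the optimal norm is $\kappa^{\Theta(d/(s+1))}$ in the worst case.

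*Keywords:* condition number, latent vector, matrix polynomial, MCARMA process, Ornstein–Uhlenbeck process, restricted invertibility, right solvent.

## 1 Introduction

Let $L$ be a two-sided $\mathbb R^m$-valued Lévy process. A $d$-dimensional multivariate continuous-time ARMA process, or MCARMA$(p,q)$ process, formally solves $A(D)Y(t)=B(D)DL(t)$, where $q<p$ and
$$A(\lambda)=I_d\lambda^p+A_1\lambda^{p-1}+\dots+A_p,\qquad B(\lambda)=B_0\lambda^q+\dots+B_q$$
have coefficients in $\mathbb R^{d\times d}$ and $\mathbb R^{d\times m}$, respectively. Let $A^*$ be the block companion matrix with last block row $(-A_p,\dots,-A_1)$, put $C^*=(I_d,0,\dots,0)$, and define $B^*$ by $C^*(\lambda I_{pd}-A^*)^{-1}B^*=A(\lambda)^{-1}B(\lambda)$. If the zeros of $\det A(\lambda)$, the *latent roots*, have negative real parts, the stationary solution is
$$Y(t)=\int_{-\infty}^t g(t-u)\,dL(u),\qquad g(t)=C^*e^{A^*t}B^*$$
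(see Marquardt and Stelzer [10]).

For $d=1$ and distinct latent roots, $Y$ is a sum of $p$ Ornstein–Uhlenbeck (OU) processes (Brockwell, Davis and Yang [2]). Schlemm and Stelzer [11, Proposition 5.1] gave a multivariate version with $pd$ summands. Fasen-Hartmann and Scholz [6] reduced this number to $p$:
$$Y(t)=\sum_{k=1}^p\int_{-\infty}^t e^{R_k(t-u)}G_k\,dL(u).\tag{1.1}$$
Here the drift matrices $R_1,\dots,R_p\in\mathbb C^{d\times d}$ form a complete set of regular right solvents of $A(\lambda)$. For distinct latent roots this means that $R_k^p+A_1R_k^{p-1}+\dots+A_p=0$ and that every latent root is an eigenvalue of some $R_k$. They apply (1.1) to the autocovariance function and to the sampled process, and they show by an example that the decomposition is not unique.

This paper asks how much freedom there is in (1.1), and whether it can be used to keep the $R_k$ of moderate size. We assume throughout that $p\ge2$, that the latent roots are distinct, and that $A(\lambda)$ and $B(\lambda)$ are left coprime. Theorem 3.1 gives the sharp lower bound $(p!)^{d-1}$ for the number of decompositions and identifies the extremal models.

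For the question of size, choose the time unit so that the latent roots lie in the closed unit disc. Suppose that $A^*$ then has an eigenvector matrix with condition number at most $\kappa$, so that in particular $\|A^*\|\le\kappa$. For $d\ge6$ and $\kappa\ge\kappa_0(p)$, Theorem 3.4 constructs a process for which *every* drift matrix in *every* decomposition (1.1) has norm at least $\kappa^{d/60}$. Thus the representation of [6] has no quantitative version that is polynomial in $d$ and $\kappa$. In contrast, Theorem 3.6 shows that $p+1$ summands always permit norms of at most $6(2p\kappa)^{12p}$, whatever the dimension. Corollary 3.7 gives matching bounds, up to factors depending on $p$ in the exponent, when the last summand is confined to a subspace.

The existence of a complete set of solvents for distinct latent roots is classical; see Dennis, Traub and Weber [4]. The closest work on their size is by Kurbatov and Kurbatova [8]. For $p=2$ they point out that a large solvent makes its exponential ill-conditioned, and they propose searching all complete pairs for the best one. Their evidence is numerical. Theorem 3.4 shows that even the best pair can be exponentially large. We know of no earlier bound of this kind. For $p=2$, the inequality in Theorem 3.1 also follows from the multiple exchange theorem of Greene [7]. For general $p$ we use the zero-counting argument of DeMillo and Lipton [3] and Zippel [13]. Theorem 3.6 uses the restricted invertibility principle of Bourgain and Tzafriri [1].

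Section 2 contains the definitions and the tools from linear algebra. The main results are stated and proved in Section 3.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $X_S$ for the submatrix of $X$ with columns in $S$, and $\sigma_{\min}(X)=\min_{\|x\|=1}\|Xx\|$. Further, $N=pd$ and $w_k(t)=(1,t,\dots,t^{k-1})^\top$. The following assumption is in force throughout.

**Assumption A.** We have $p\ge2$, the polynomials $A(\lambda)$ and $B(\lambda)$ are left coprime, and the latent roots $\lambda_1,\dots,\lambda_N$ are distinct with negative real parts. Moreover, $L(1)$ has mean zero and a finite, positive definite covariance matrix $\Sigma_L$.

Choose *latent vectors* $v_j\ne0$ with $A(\lambda_j)v_j=0$. They are unique up to scaling. Put
$$V=[v_1,\dots,v_N],\qquad T=[w_p(\lambda_1)\otimes v_1,\dots,w_p(\lambda_N)\otimes v_N].$$
Then $A^*=T\operatorname{diag}(\lambda_j)T^{-1}$ and $C^*T=V$. If $b_j^\top$ is the $j$-th row of $T^{-1}B^*$, then
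$$g(t)=\sum_{j=1}^Ne^{\lambda_jt}v_jb_j^\top,\qquad Y=\sum_{j=1}^Nv_jZ_j,\qquad Z_j(t)=\int_{-\infty}^te^{\lambda_j(t-u)}b_j^\top dL(u).\tag{2.1}$$
By coprimeness every $\lambda_j$ is a pole of $A(\lambda)^{-1}B(\lambda)$, so $b_j\ne0$.

**Definition 2.1.**

(a) The *condition number* $\kappa(A)$ is the minimum of $\|T\|\,\|T^{-1}\|$ over all scalings of the latent vectors.

(b) Let $s\in\{0,\dots,d\}$. An *OU decomposition of excess $s$* is a representation
$$Y=Y_0+Y_1+\dots+Y_p,\qquad Y_k(t)=\int_{-\infty}^te^{R_k(t-u)}G_k\,dL(u),$$
in which $Y_0$ takes values in a subspace of $\mathbb C^d$ of dimension at most $s$. Here $G_k\in\mathbb C^{d\times m}$, and the eigenvalues of $R_k\in\mathbb C^{d\times d}$ have negative real parts. The *size* of the decomposition is $\max_k\|R_k\|$. For $s=0$ the term $Y_0$ is omitted.

Thus excess $0$ means $p$ summands, and excess $d$ means $p+1$ unrestricted summands. Since $\Sigma_L$ is positive definite, $Y=\sum_kY_k$ is equivalent to $g(t)=\sum_ke^{tR_k}G_k$ for $t\geq0$. The condition on $Y_0$ says that the range of $G_0$ lies in an $R_0$-invariant subspace of dimension at most $s$.

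**Lemma 2.2.** *Let $R_0,\dots,R_p\in\mathbb C^{d\times d}$ and suppose that*
$$\sum_{k=0}^pe^{tR_k}H_k=\sum_{j=1}^Ne^{\lambda_jt}v_jc_j^\top,\qquad t\ge0,$$
*where all $c_j\ne0$ and the range of $H_0$ lies in an $R_0$-invariant subspace of dimension at most $s$. Then for all but at most $2s$ indices $j$ there is a $k\in\{1,\dots,p\}$ with $R_kv_j=\lambda_jv_j$.*

*Proof.* Restrict $R_0$ to the invariant subspace and list the eigenvalues of $R_0,\dots,R_p$ with algebraic multiplicity. The list has at most $N+s$ entries. It contains every $\lambda_j$, by the linear independence of the functions $t^ie^{\lambda t}$. Hence at most $s$ of the $\lambda_j$ occur more than once, and at most $s$ are eigenvalues of $R_0$.

Any other $\lambda_j$ is a simple eigenvalue of exactly one $R_k$, and $k\ge1$. Let $\Pi$ be the corresponding spectral projection. Comparing the coefficients of $e^{\lambda_jt}$ gives $\Pi H_k=v_jc_j^\top$, so $v_j$ lies in the eigenspace. ∎

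A partition of $\{1,\dots,N\}$ into sets $S_1,\dots,S_p$ of size $d$ is called *admissible* if all $V_{S_k}$ are non-singular. The Laplace expansion of $\det T$ along its block rows reads
$$\det T=\sum_{(S_1,\dots,S_p)}\pm\prod_{k=1}^p\Big(\det V_{S_k}\prod_{j\in S_k}\lambda_j^{k-1}\Big),\tag{2.2}$$
where the sum runs over ordered partitions into sets of size $d$. In particular, an admissible partition exists.

**Lemma 2.3.** *The OU decompositions of excess $0$, taken up to the order of the summands, correspond bijectively to the admissible partitions, through*
$$Y_k=\sum_{j\in S_k}v_jZ_j,\qquad R_k=V_{S_k}\operatorname{diag}(\lambda_j:j\in S_k)V_{S_k}^{-1}.$$
*The sets $\{R_1,\dots,R_p\}$ obtained in this way are exactly the complete sets of right solvents.*

*Proof.* By (2.1), an admissible partition gives a decomposition, and its $R_k$ form a complete set of solvents. Conversely, in a decomposition every $(\lambda_j,v_j)$ is an eigenpair of some $R_k$ by Lemma 2.2. The same holds for a complete set of solvents, because an eigenvector of a solvent is a latent vector. Eigenvectors for distinct eigenvalues are independent, so each $R_k$ receives exactly $d$ pairs and these determine it. Comparing coefficients then gives $G_k=\sum_{j\in S_k}v_jb_j^\top$. ∎

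Next we recall the restricted invertibility theorem in the form stated in [9, Theorem 1.1], specialized to projections.

**Theorem 2.4** (Spielman and Srivastava [12]). *Let $Q\in\mathbb R^{N\times N}$ be an orthogonal projection of rank $n$ and let $1\le k\le n$. There is a set $S$ of $k$ columns with $\sigma_{\min}(Q_S)\ge(\sqrt n-\sqrt k)/\sqrt N$.*

**Lemma 2.5.** *Let $P\in\mathbb C^{N\times N}$ satisfy $\|P\|\le1$ and $|\det P|\ge\beta^{-N}$, and let $r$ be an integer with $1\le r<N/4$. There is a set $S$ of $N-4r$ columns with $\sigma_{\min}(P_S)\ge(2\beta)^{-N/(r+1)}$.*

*Proof.* Let $\tau_1\le\dots\le\tau_N\le1$ be the singular values of $P$. Then $\tau_{r+1}^{r+1}\ge|\det P|\geq\beta^{-N}$. Choose a $2r$-dimensional subspace of $\mathbb R^N$ containing the real and imaginary parts of the right singular vectors for $\tau_1,\dots,\tau_r$. Let $Q$ be the orthogonal projection onto its complement. Then $\|Px\|\ge\tau_{r+1}\|Qx\|$ for all $x\in\mathbb C^N$.

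Theorem 2.4 gives a set $S$ of size $N-4r$ with
$$\sigma_{\min}(Q_S)\ge\frac{\sqrt{N-2r}-\sqrt{N-4r}}{\sqrt N}\ge\frac rN.$$
Since $Q_S$ is real, this bound also holds on complex vectors. Finally, $N/r\le2N/(r+1)\le2^{N/(r+1)}$ because $N/(r+1)\ge2$. ∎

The case of equality in Theorem 3.1 requires the matroid partition theorem.

**Theorem 2.6** (Edmonds and Fulkerson [5]). *Let $p$ matroids on a finite set $E$ have rank functions $\operatorname{rk}_1,\dots,\operatorname{rk}_p$. Then $E$ can be partitioned into $p$ sets, the $k$-th being independent in the $k$-th matroid, if and only if $|S|\le\sum_k\operatorname{rk}_k(S)$ for all $S\subseteq E$.*

## 3 Results

We begin with the number of decompositions.

**Theorem 3.1.** *Under Assumption A, the process $Y$ has at least $(p!)^{d-1}$ OU decompositions of excess $0$, counted up to the order of the summands. Equality holds if and only if $A_1,\dots,A_p$ are simultaneously triangularizable over $\mathbb C$.*

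*Proof.* Call a map $\chi:\{1,\dots,N\}\to\{1,\dots,p\}$ a *colouring* if its level sets form an admissible partition. By Lemma 2.3, the inequality says that there are at least $(p!)^d$ colourings. Steps 1 and 2 apply to any family of $pd$ vectors in $\mathbb C^d$ that has an admissible partition. For such a family, a subspace $U$ contains at most $p\dim U$ of the vectors. We call $U$ *tight* if it contains exactly that many.

*Step 1: the lower bound.* Fix an admissible partition $S_1,\dots,S_p$. Put $D_0=1$ and, with one variable $t_j$ for each index,
$$D_k(t)=\det\big[w_k(t_j)\otimes v_j\big]_{j\in S_1\cup\dots\cup S_k},\qquad k=1,\dots,p.$$
The polynomial $D_k$ has degree at most $k-1$ in each variable. The coefficient of $\prod_{j\in S_k}t_j^{k-1}$ is obtained by replacing $w_k(t_j)$ with $(0,\dots,0,1)^\top$ for $j\in S_k$. The resulting matrix is block triangular, so this coefficient is $\pm D_{k-1}(t)\det V_{S_k}$.

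A non-zero polynomial in $d$ variables, of degree at most $k-1$ in each, is non-zero at no fewer than $(p-k+1)^d$ points of $\{1,\dots,p\}^d$. This follows by induction on $d$, applied to a non-zero coefficient with respect to the last variable. Consequently, every assignment of values in $\{1,\dots,p\}$ with $D_{k-1}\ne0$ has at least $(p-k+1)^d$ extensions to $S_k$ with $D_k\ne0$.

Since $w_p(1),\dots,w_p(p)$ is a basis of $\mathbb C^p$, we have $D_p(\chi)\ne0$ exactly when $\chi$ is a colouring. The steps $k\le p-1$ already produce $(p!)^d$ assignments, and each extends to a colouring. We have therefore proved the following statement, which contains the lower bound:

$(\ast)$ If $S$ is a block of an admissible partition, the colourings have at least $(p!)^d$ different restrictions to the complement of $S$.

*Step 2: there are exactly $(p!)^d$ colourings if and only if there is a complete flag of tight subspaces.* Given such a flag $0=U_0\subset\dots\subset U_d$, the colourings are precisely the maps that are bijective on each of the $d$ sets $\{j:v_j\in U_i\setminus U_{i-1}\}$. There are $(p!)^d$ of them.

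For the converse we use induction on $d$; the case $d=1$ is trivial. Suppose that $U$ is a proper non-zero tight subspace. Then the colourings are the pairs consisting of a colouring of the vectors in $U$ and a colouring of the images of the other vectors in $\mathbb C^d/U$. If the total number is $(p!)^d$, both factors attain the bound of Step 1. The two flags given by induction then combine to a flag in $\mathbb C^d$.

It remains to prove strict inequality when $d\ge2$ and no proper non-zero subspace is tight. Take a colouring $\chi$ and an index $i$. The line $\mathbb Cv_i$ contains fewer than $p$ of the vectors, so some colour class contains no multiple of $v_i$. Let $X$ be the matrix expressing this class in the basis formed by the class of $i$. Since $\sum_jX_{ij}(X^{-1})_{ji}=1$, some $j$ satisfies $X_{ij}(X^{-1})_{ji}\ne0$. Interchanging the colours of $i$ and $j$ then gives a second colouring $\chi'$. Moreover, $F=\operatorname{span}(v_i,v_j)$ has dimension two.

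We claim that $i$ and $j$ lie in a common block of some admissible partition. Apply Theorem 2.6 to the other $N-2$ indices, using $p-1$ copies of the matroid of the vectors and one copy of the matroid of their images in $\mathbb C^d/F$. For a set $S$ whose vectors span $U$, the required inequality is
$$|S|\le p\dim U-\dim(U\cap F).$$
This is clear if $U\cap F=0$. If $\dim(U\cap F)=1$, then $U$ is proper and non-zero, hence not tight. If $F\subseteq U$, then $U$ also contains $v_i$ and $v_j$, so $|S|+2\le p\dim U$. Thus the inequality always holds. The resulting independent sets must have sizes $d,\dots,d,d-2$, and adding $i$ and $j$ to the last one proves the claim.

The colourings $\chi\ne\chi'$ agree outside this block. By $(\ast)$ there are more than $(p!)^d$ colourings.

*Step 3: a subspace $U$ is tight if and only if it is invariant under $A_1,\dots,A_p$.* Invariance under all $A_k$ is equivalent to the invariance of $U^p\subseteq\mathbb C^{pd}$ under $A^*$. As $A^*$ has simple eigenvalues, this holds exactly when $U^p$ contains $p\dim U$ columns of $T$. The $j$-th column lies in $U^p$ exactly when $v_j\in U$. Together with Step 2, this completes the proof. ∎

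**Example 3.2.** Diagonal polynomials $A(\lambda)$ attain the bound for all $p$ and $d$. The bivariate MCARMA$(2,0)$ example in [6] has latent roots $-1,-2,-3,-4$ with latent vectors $(1,1)^\top$, $(1,2)^\top$, $(1,0)^\top$, $(2,1)^\top$. These are pairwise independent, so there is exactly one decomposition besides the two listed there.

We turn to the size of the decompositions. The construction rests on the fact that three companion matrices can be in arithmetic progression although no choice of one eigenvalue from each is. For $p=2$, take the companion matrices of $\lambda^2-1$, $\lambda^2-25$ and $\lambda^2-49$, and note that $\pm1\pm10\pm7\ne0$. The next lemma provides such polynomials in every degree.

**Lemma 3.3.** *Let $p\ge2$ and $a(\lambda)=\prod_{k=1}^p(\lambda+2^{-k})$. There are $\varepsilon,\eta\in(0,1)$ such that the polynomials $a_\nu=a-\nu\varepsilon$, $\nu=-2,\dots,2$, have the following properties.*

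*(a) Their $5p$ zeros lie in $[-1+\eta,-\eta]$ and have mutual distances at least $2\eta$.*

*(b) If $\mu_\nu$ is any zero of $a_\nu$ for $\nu=-1,0,1$, then $|\mu_{-1}-2\mu_0+\mu_1|\ge\eta$.*

*Proof.* For small real $\varepsilon$, the zeros $\zeta_k(\varepsilon)$ of $a-\varepsilon$ are real, simple and analytic in $\varepsilon$, with $\zeta_k(0)=-2^{-k}$. Consider the functions
$$\varepsilon\mapsto\zeta_i(-\varepsilon)-2\zeta_j(0)+\zeta_k(\varepsilon).$$
They are non-zero at $\varepsilon=0$ unless $i=j=k$, because the numbers $2^{-k}$ contain no non-constant three-term arithmetic progression. If a function with $i=j=k$ vanished identically, then $a(2\zeta_j(0)-x)=-a(x)$ on an interval, and hence everywhere. The zeros of $a$ would be symmetric about $\zeta_j(0)$, which for $p\ge2$ yields such a progression.

Hence none of these finitely many analytic functions vanishes at a sufficiently small $\varepsilon>0$. Different $a_\nu$ have no common zero, so (a) and (b) hold for small $\eta$. ∎

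**Theorem 3.4.** *For every $p\ge2$ there are constants $\eta>0$ and $\kappa_0\geq1$ with the following property. Let $\kappa\ge\kappa_0$, $s\ge0$ and $d\ge12s+6$, and put $\Delta=\kappa^{d/(60(s+1))}$. There is a real monic $d\times d$ polynomial $A(\lambda)$ of degree $p$ such that:*

*(a) $\kappa(A)\le\kappa$, and the latent roots lie in $[-1,-\eta]$ at mutual distances at least $\eta/d$.*

*(b) Let $B(\lambda)=I_d$ and let $L$ be as in Assumption A. Then every OU decomposition of $Y$ of excess $s$ satisfies, for all $k=1,\dots,p$ and $h>0$,*
$$\|R_k\|\ge\Delta,\qquad\|R_k^{-1}\|\ge\Delta,\qquad\|e^{hR_k}\|\ge he^{-h}\Delta.$$

*Proof. Step 1: the construction.* Take $a_\nu$ and $\eta$ from Lemma 3.3. Let $n$ be the largest integer with $(2s+1)(4n+2)\le d$. Then $n\ge1$ and $d/(2s+1)<4n+6\le10n$, so
$$n\ge\frac d{20(s+1)}.\tag{3.1}$$
Among the $d$ coordinates choose $2s+1$ disjoint *chains* of length $4n+2$. Within each chain, label the coordinates in the order
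$$x_0,\ \ y_{1,-1},y_{1,0},y_{1,1},\ \ x_1,\ \ \dots,\ \ x_{n-1},\ \ y_{n,-1},y_{n,0},y_{n,1},\ \ x_n,\ \ z.$$

Give each coordinate $i$ a type $\nu(i)$: the coordinate $y_{l,\nu}$ has type $\nu$, each $x_l$ has type $2$, and all other coordinates have type $-2$. Choose shifts $\theta(i)\in\{\eta/d,2\eta/d,\dots,\eta\}$ that are constant on each triple $y_{l,-1},y_{l,0},y_{l,1}$ and differ for different coordinates of the same type. Put
$$\varphi_i(\lambda)=a_{\nu(i)}(\lambda+\theta(i)).$$
By Lemma 3.3(a), the $pd$ zeros of $\varphi_1,\dots,\varphi_d$ lie in $[-1,-\eta]$ at mutual distances at least $\eta/d$. Zeros belonging to coordinates of different types are at least $\eta$ apart.

Let $M\ge1$ and $(\alpha_{-1},\alpha_0,\alpha_1)=(1,-2,1)$, and denote the unit vectors by $\mathbf e_i$. To a zero $\lambda$ of $\varphi_i$ attach the vector
$$v=\begin{cases}
\mathbf e_{x_{l-1}}-\sum_{\nu=-1}^1\alpha_\nu\mathbf e_{y_{l,\nu}},& i=x_{l-1},\ 1\le l\le n,\\
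\mathbf e_{y_{l,\nu}}-M\lambda\,\mathbf e_{x_l},& i=y_{l,\nu},\\
\mathbf e_{x_n}-\mathbf e_z,& i=x_n,\\
\mathbf e_i,&\text{otherwise},
\end{cases}\tag{3.2}$$
where all labels refer to the chain of $i$. This defines $N$ real pairs $(\lambda_j,v_j)$, and hence a matrix $T$ as in Section 2.

*Step 2: $T$ is well-conditioned.* Let $W_i$ be the $p\times p$ matrix with columns $w_p(\lambda)$, where $\lambda$ runs over the zeros of $\varphi_i$. Let $C_i$ be the companion matrix of $\varphi_i$, so that $C_iw_p(\lambda)=\lambda w_p(\lambda)$ at these zeros. After grouping its rows and columns by coordinates, $T$ becomes
$$(I_N-E_1-ME_2)\operatorname{diag}(W_1,\dots,W_d).$$
In each chain, the only non-zero $p\times p$ blocks of $E_1$ and $E_2$ are
$$(E_1)_{y_{l,\nu},\,x_{l-1}}=\alpha_\nu I_p,\qquad(E_1)_{z,\,x_n}=I_p,\qquad(E_2)_{x_l,\,y_{l,\nu}}=C_{y_{l,\nu}}.$$
Clearly $E_1^2=E_2^2=0$. The only possibly non-zero blocks of $E_2E_1$ are
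$$(E_2E_1)_{x_l,\,x_{l-1}}=C_{y_{l,-1}}-2C_{y_{l,0}}+C_{y_{l,1}}.$$
These vanish, because the three polynomials have the same shift and are therefore in arithmetic progression. Hence
$$I_N-E_1-ME_2=(I_N-ME_2)(I_N-E_1),$$
and this matrix has the inverse $(I_N+E_1)(I_N+ME_2)$.

We have $\|E_1\|\le\sqrt6$ and $\|E_2\|\le\sqrt3\max_i\|C_i\|$. The zeros of each $\varphi_i$ lie in $[-1,0]$ and are $2\eta$-separated, so $\|C_i\|$, $\|W_i\|$ and $\|W_i^{-1}\|$ are bounded in terms of $p$. Therefore
$$\|T\|\,\|T^{-1}\|\le c_pM^2,$$
where $c_p$ depends only on $p$.

Set $M=(\kappa/c_p)^{1/2}$, and choose $\kappa_0$ so that $\eta^2M\ge\kappa^{1/3}$ for all $\kappa\ge\kappa_0$. Define the real coefficients
$$[A_p,\dots,A_1]=-[\lambda_1^pv_1,\dots,\lambda_N^pv_N]\,T^{-1}.$$
Then $A(\lambda_j)v_j=0$ for all $j$, which proves (a). With $B(\lambda)=I_d$, Assumption A holds.

*Step 3: the form of the drift matrices.* Consider a decomposition of excess $s$. Lemma 2.2 has at most $2s$ exceptional indices, so some chain contains none of them. Assign each pair $(\lambda_j,v_j)$ of this chain to a matrix $R_k$, $k\ge1$, of which it is an eigenpair.

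By (3.2), the $pi$ vectors attached to the last $i$ coordinates of the chain lie in an $i$-dimensional subspace. The vectors assigned to one $R_k$ are independent. Thus each $R_k$ receives at most $i$ of these $pi$ vectors, and hence exactly $i$. It follows that each $R_k$ receives exactly one zero of $\varphi_i$ for every coordinate $i$ of the chain.

Fix $k$ and call these zeros $\mu_i$. The coordinate subspace of the chain is $R_k$-invariant. On it we have $R_k=P\operatorname{diag}(\mu_i)P^{-1}$, where $P$ is the unit lower triangular matrix with the columns (3.2).

*Step 4: exponential growth.* The solution of $P\xi=\mathbf e_{x_0}$ satisfies
$$\xi_{x_0}=1,\qquad\xi_{y_{l,\nu}}=\alpha_\nu\xi_{x_{l-1}},\qquad\xi_{x_l}=M\Big(\sum_\nu\alpha_\nu\mu_{y_{l,\nu}}\Big)\xi_{x_{l-1}},\qquad\xi_z=\xi_{x_n}.$$
The common shift cancels in the bracket. Lemma 3.3(b) therefore gives $|\xi_{x_n}|\ge(\eta M)^n$.

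Let $f(\lambda)$ be one of $\lambda$, $1/\lambda$ and $e^{h\lambda}$. Row $z$ of $P$ has only the two non-zero entries $-1$ and $1$, so
$$\mathbf e_z^\top f(R_k)\mathbf e_{x_0}=\big(f(\mu_z)-f(\mu_{x_n})\big)\xi_{x_n}.$$
Here $|\mu_z-\mu_{x_n}|\ge\eta$. On $[-1,0)$, the derivative of $f$ has modulus at least $1$, $1$ and $he^{-h}$, respectively. Finally, by (3.1),
$$\eta(\eta M)^n\ge(\eta^2M)^n\ge\kappa^{n/3}\ge\Delta.$$
This proves (b). ∎

**Remark 3.5.** Consider the process of Theorem 3.4 with $s=0$.

(a) The same bounds hold for every representation $\operatorname{Cov}(Y(t),Y(0))=\sum_{k=1}^pe^{tR_k}\Sigma_k$, $t\ge0$, of the kind derived in [6]. Indeed, (2.1) gives
$$\operatorname{Cov}(Y(t),Y(0))=\sum_je^{\lambda_jt}v_jc_j^\top,\qquad c_j=A(-\lambda_j)^{-1}\Sigma_Lb_j\ne0,$$
so Lemma 2.2 and Steps 3 and 4 apply unchanged.

(b) The matrix $e^{hR_k}$ is the autoregressive coefficient of the $k$-th sampled summand, so the growth persists under sampling at any fixed interval $h$. The bound on $R_k^{-1}$ means that a perturbation of norm at most $\kappa^{-d/60}$ makes $R_k$ singular.

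(c) The process itself is well scaled. Let $\Sigma_L=I_d$. Then $\|g(t)\|\le\kappa e^{-\eta t}$, and $\|A(i\omega)\|\le(p+1)\kappa$ for $|\omega|\le1$. Integrating the squared kernel and the spectral density shows that the eigenvalues of $\operatorname{Var}Y(0)$ lie between $1/(\pi(p+1)^2\kappa^2)$ and $\kappa^2/(2\eta)$. Standardizing $Y$ therefore changes the bounds only by a factor bounded independently of $d$.

(d) For fixed $d$, the phenomenon occurs on an open set of coefficients. For all polynomials close enough to $A(\lambda)$, every complete set of solvents contains a matrix of norm greater than $\Delta/2$. Otherwise a convergent subsequence would give a complete set for $A(\lambda)$ with norms at most $\Delta/2$.

We now show that one further summand removes the dependence on the dimension.

**Theorem 3.6.** *Suppose that Assumption A holds, that $|\lambda_j|\le1$ for all $j$, and that $\kappa(A)\le\kappa$. For every $s\in\{0,\dots,d\}$ there is an OU decomposition of excess $s$ with $R_k=P_k\Lambda_kP_k^{-1}$, where $\Lambda_k$ is a diagonal matrix of latent roots and*
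$$\|R_k\|\le\|P_k\|\,\|P_k^{-1}\|\le6(2p\kappa)^{12pd/(s+1)}\qquad\text{for all }k.$$
*If the latent roots are real, the summands can be chosen real-valued.*

*Proof.* Scale the latent vectors so that $\|T\|\le1$ and $\|T^{-1}\|\le\kappa$. Then $\|V\|\le1$ and $|\det T|\ge\kappa^{-N}$. The sum (2.2) has at most $p^N$ terms. Hence there is a partition for which $P=\operatorname{diag}(V_{S_1},\dots,V_{S_p})$ satisfies
$$\|P\|\le1,\qquad|\det P|\ge(p\kappa)^{-N}.$$
In particular, $\|V_{S_k}^{-1}\|\le(p\kappa)^N$. For $s\le11$ the assertion follows from Lemma 2.3, with $G_0=0$ and $R_0=\lambda_1I_d$.

Let $s\ge12$. Put $r=\lfloor s/12\rfloor$ and $\delta=(2p\kappa)^{-12pd/(s+1)}$. Since $r+1\ge(s+1)/12$, Lemma 2.5 gives a set $J$ of $4r$ indices such that
$$\sigma_{\min}(V_{S_k\setminus J})\ge\delta,\qquad k=1,\dots,p.$$
We replace the vectors $v_j$, $j\in J$, by better ones and collect the differences in $Y_0$.

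Let $U_k$ be the range of $V_{S_k\setminus J}$, and let $(u_j)_{j\in S_k\cap J}$ be an orthonormal basis of $U_k^\perp$. Since $12r\le d$, there is an orthonormal system $(u_j')_{j\in J}$ that is orthogonal to the $8r$ vectors $u_i,v_i$, $i\in J$. Define
$$Y_k=\sum_{j\in S_k\setminus J}v_jZ_j+\sum_{j\in S_k\cap J}(u_j+u_j')Z_j\quad(k\ge1),\qquad Y_0=\sum_{j\in J}(v_j-u_j-u_j')Z_j.$$
By (2.1) these processes sum to $Y$, and $Y_0$ takes values in a subspace of dimension at most $4r\le s$.

For $k\ge1$, let $P_k$ have as its columns the $d$ coefficient vectors in $Y_k$. Then $\|P_k\|\le\sqrt3$. Let $y=P_kx$, and split $x$ into the parts $x'$ and $x''$ indexed by $S_k\setminus J$ and $S_k\cap J$. All $u_j'$ lie in $U_k$. Projecting $y$ onto $U_k^\perp$ therefore gives $\|x''\|\le\|y\|$, and projecting onto $U_k$ gives
$$\delta\|x'\|\le\|y\|+\|x''\|\le2\|y\|.$$
Thus $\|P_k^{-1}\|\le3/\delta$, and $\|P_k\|\,\|P_k^{-1}\|\le6/\delta$. With $\Lambda_k=\operatorname{diag}(\lambda_j:j\in S_k)$, the process $Y_k$ is an OU process with drift matrix $P_k\Lambda_kP_k^{-1}$.

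It remains to treat $Y_0$. Let $X=[v_j-u_j-u_j']_{j\in J}$. The $u_j$ form at most $p$ orthonormal systems, so $\|X\|\le2+\sqrt p$. The component of $Xx$ along $u_j'$ is $-x_j$, so $\sigma_{\min}(X)\ge1$. Complete $X$ to a square matrix $P_0$ by an orthonormal basis of the orthogonal complement of its range. Complete $\operatorname{diag}(\lambda_j:j\in J)$ to $\Lambda_0$ by entries $\lambda_1$. Then $Y_0$ is an OU process with drift matrix $P_0\Lambda_0P_0^{-1}$, and $\|P_0\|\,\|P_0^{-1}\|\le2+\sqrt p\le6/\delta$.

If the latent roots are real, the $v_j$ can be made real by factors of modulus one, and all later choices can be made in $\mathbb R^d$. ∎

Finally, let $\rho(p,d,s,\kappa)$ be the supremum, over all processes satisfying the hypotheses of Theorem 3.6, of the infimum of the sizes of their OU decompositions of excess $s$.

**Corollary 3.7.** *For every $p\ge2$ there is a constant $\kappa_1$ such that, for $\kappa\ge\kappa_1$ and $d\ge12s+6$,*
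$$\kappa^{\frac1{60}\cdot\frac d{s+1}}\ \le\ \rho(p,d,s,\kappa)\ \le\ \kappa^{13p\cdot\frac d{s+1}}.$$
*The upper bound holds for all $0\le s\le d$. In particular, fix $p$ and $\kappa\geq\kappa_1$, and let $0\le s_d\le d$. Then $\rho(p,d,s_d,\kappa)$ is bounded in $d$ if and only if $d/(s_d+1)=O(1)$. It is polynomially bounded in $d$ if and only if $d/(s_d+1)=O(\log d)$.*

*Proof.* Take $\kappa_1=\max\{\kappa_0,6(2p)^{12}\}$. The lower bound is Theorem 3.4. The upper bound follows from Theorem 3.6, because $pd/(s+1)\ge1$. For the last two statements, note that $d/(s+1)<12$ whenever $d<12s+6$. ∎

**Remark 3.8.**

(a) For fixed $p$, Corollary 3.7 determines the order of $\log\rho$ jointly in $d$, $s$ and $\kappa$ within the stated range. It does not determine the dependence on $p$.

(b) The exponential growth is caused by completeness, since a single solvent of moderate norm always exists. In the setting and scaling of Theorem 3.6, use the standard maximal volume argument and choose $d$ columns $S$ maximizing $|\det V_S|$. By Cramer's rule the entries of $V_S^{-1}V$ have modulus at most one, and $V=C^*T$ has a right inverse of norm at most $\kappa$. The solvent $R$ belonging to $S$ therefore satisfies $\|R\|\le\kappa d\sqrt p$. For $p=2$, the factorization
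$$A(\lambda)=(\lambda I_d+A_1+R)(\lambda I_d-R)$$
thus has coefficients of norm $O(\kappa d)$, even when every decomposition into two OU processes is exponentially large.
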